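# A short proof of the immunity criterion for the transportation paradox

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deĭneko, Klinz and Woeginger determined the nonnegative $m\times n$ cost matrices for which larger supplies and demands never lower the optimal transportation cost, and showed that these matrices can be recognized in $O(mn)$ time. We prove their theorem by turning any plan for the larger instance directly into a plan for the smaller one that costs no more. The proof needs no flow decomposition, no exchange argument and no linear programming duality. It also applies to the algebraic transportation problem with nonnegative costs and a normalized outer composition.

*Keywords:* Transportation problem; More-for-less paradox; Immune matrix; Algebraic transportation problem

## 1. Introduction

In the transportation problem, $m$ sources hold supplies $a=(a_i)$, $n$ sinks have demands $b=(b_j)$, and the matrix $C=(c_{ij})$ lists the unit shipping costs. All data are nonnegative reals, and every pair $(a,b)$ that we consider has equal totals $\sum_i a_i=\sum_j b_j=S$. A *plan* for $(a,b)$ is a nonnegative matrix $x=(x_{ij})$ with row sums $a$ and column sums $b$. Plans always exist: take

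$$x_{ij}=a_ib_j/S \quad\text{if } S>0, \qquad x=0\quad\text{if } S=0. \tag{1}$$

The *cost* of a nonnegative matrix $x$ is $c(x)=\sum_{i,j}c_{ij}x_{ij}$, and $\mathrm{TP}(C,a,b)$ is the least cost of a plan for $(a,b)$.

Shipping more can be cheaper. This effect, the *transportation paradox*, was studied by Charnes and Klingman [4] and by Szwarc [9]; see [6] for its earlier history. Formally, the paradox occurs when $a\le a'$ and $b\le b'$, but $\mathrm{TP}(C,a,b)>\mathrm{TP}(C,a',b')$. Here and below, inequalities, minima and maxima of vectors and matrices are taken entrywise. The matrix $C$ is *immune* if no choice of $a,b,a',b'$ produces the paradox.

**Example 1.** Let $C=\begin{pmatrix}\gamma&1\\1&1\end{pmatrix}$ with $\gamma\ge0$. The only plan for $a=b=(1,0)$ costs $\gamma$, while $a'=b'=(1,1)$ admits a plan of cost 2. So the paradox occurs if $\gamma>2$. Theorem 4 will show that $C$ is immune if $\gamma\le2$.

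Deĭneko, Klinz and Woeginger [6, Theorem 4] proved that a nonnegative matrix $C$ is immune exactly when

$$c_{qr}\le c_{qt}+c_{sr}\qquad\text{for all rows } q\ne s \text{ and all columns } r\ne t, \tag{2}$$

and that (2) can be tested in $O(mn)$ time. The substance of their theorem is that (2) is sufficient. To show this, they superimpose optimal plans for the two instances and decompose the resulting multigraph into alternating paths and cycles. One exchange argument disposes of the cycles, and a second one extracts a violation of (2) from a path. We know of no simpler proof in the literature. The theorem was revisited by Storøy [8], and immune matrices have been used in interval transportation problems [3,5]. Rada et al. [7] characterize a related paradox, for flows with interval capacities, by means of augmenting paths. For fixed $a$ and $b$ there are also criteria in terms of optimal dual solutions (see [6, Section 1]), which rest on linear programming duality.

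This note proves the full theorem using only (1) and termwise comparison of sums. We keep part of a plan for the larger instance, ship the remainder arbitrarily, and bound the cost of the remainder by the row and column minima of $C$.

Several ingredients are borrowed. The easy direction (Lemma 2) is the argument of [6]. The smallest entries of rows and columns also appear in [6], though only in the recognition algorithm. Scaling down rows and columns and then filling the deficit by (1) is the rounding method of Altschuler, Weed and Rigollet [1], who apply the two scalings in succession and bound an $\ell_1$ error. We apply them separately and keep the common part of the two results, as in the familiar maximal coupling of two distributions. Our contribution is the observation that, under (2), this construction never raises the cost.

## 2. The proof of the characterization

Fix a nonnegative matrix $C$. Let $u_i$ be the minimum of row $i$, and let $v_j$ be the minimum of column $j$. By nonnegativity, the inequality in (2) holds automatically when $q=s$ or $r=t$. We may therefore minimize its right-hand side over *all* $s$ and $t$, which shows that (2) is equivalent to

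$$c_{ij}\le u_i+v_j\qquad\text{for all } i,j. \tag{3}$$

**Lemma 2.** *If $C$ is immune, then $C$ satisfies (2).*

**Proof.** The instance with one unit of supply at $q$ and one unit of demand at $r$ has optimal value $c_{qr}$. After adding a unit of supply at $s$ and a unit of demand at $t$, there is a plan of cost $c_{qt}+c_{sr}$. By immunity, this cost is at least $c_{qr}$. □

**Lemma 3.** *Suppose that $C$ satisfies (3), and let $a\le a'$ and $b\le b'$. Then for every plan $x'$ for $(a',b')$ there is a plan $x$ for $(a,b)$ with $c(x)\le c(x')$.*

**Proof.** Scale down the rows of $x'$ to get a matrix $f$ with $0\le f\le x'$ and row sums $a$. Likewise, scale down the columns of $x'$ to get a matrix $g$ with $0\le g\le x'$ and column sums $b$. Put $y=\min(f,g)$.

The matrices $f-y$ and $g-y$ are nonnegative and have the same total. So by (1) there is a nonnegative matrix $z$ with the row sums of $f-y$ and the column sums of $g-y$. Then $x=y+z$ has the row sums of $f$ and the column sums of $g$, that is, $x$ is a plan for $(a,b)$. Using in turn (3), the row and column sums of $z$, and $u_i,v_j\le c_{ij}$, we get

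$$
\begin{aligned}
c(z)&\le\sum_{i,j}u_iz_{ij}+\sum_{i,j}v_jz_{ij}\\
&=\sum_{i,j}u_i(f_{ij}-y_{ij})+\sum_{i,j}v_j(g_{ij}-y_{ij})\;\le\; c(f-y)+c(g-y).
\end{aligned}\tag{4}
$$

Since $y+(f-y)+(g-y)=\max(f,g)\le x'$ and $C$ is nonnegative, it follows that

$$c(x)=c(y)+c(z)\le c(\max(f,g))\le c(x'). \tag{5}$$

This proves the lemma. □

**Theorem 4** (Deĭneko, Klinz and Woeginger [6])**.** *A nonnegative $m\times n$ matrix is immune if and only if it satisfies (2). This property can be decided in $O(mn)$ time.*

**Proof.** Necessity is Lemma 2. For sufficiency, apply Lemma 3 to an optimal plan $x'$. To decide the property, compute the $m+n$ minima and test the $mn$ inequalities (3). □

The proof has a plain meaning. When the instance shrinks, the shipments $y$ keep both their supplier and their customer. The shipments $f-y$ lose their customer, and the shipments $g-y$ lose their supplier. Cancelling a unit of the first kind at source $i$ saves at least $u_i$, and cancelling a unit of the second kind at sink $j$ saves at least $v_j$. By (3), these savings pay for a new unit from $i$ to $j$, however the leftover supplies and demands are paired.

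Lemma 3 does not require either plan to be optimal, and its proof computes $x$ from $x'$ in $O(mn)$ arithmetic operations.

## 3. The proof for the algebraic transportation problem

The argument above subtracts quantities of goods, but it never subtracts costs. It therefore extends to the algebraic transportation problem [2], in which costs need not obey a cancellation law.

As in [6, Section 3], let $(H,\oplus,\preccurlyeq)$ be a totally ordered commutative semigroup with an outer composition $\otimes:H\times\mathbb R_{\ge0}\to H$. For $h,k,l\in H$ and $\lambda,\mu\ge0$, the distributive laws

$$(h\oplus k)\otimes\lambda=(h\otimes\lambda)\oplus(k\otimes\lambda),\qquad h\otimes(\lambda+\mu)=(h\otimes\lambda)\oplus(h\otimes\mu)$$

hold, and $h\preccurlyeq k$ implies both $h\oplus l\preccurlyeq k\oplus l$ and $h\otimes\lambda\preccurlyeq k\otimes\lambda$. For a matrix $C$ over $H$, the cost of $x$ is $c(x)=\bigoplus_{i,j}(c_{ij}\otimes x_{ij})$. Immunity means that, whenever $a\le a'$ and $b\le b'$, every plan $x'$ for $(a',b')$ is matched by a plan $x$ for $(a,b)$ with $c(x)\preccurlyeq c(x')$. This is the comparison of optimal values, expressed in terms of plans.

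We make two assumptions that are not spelled out in [6]:

- The composition is *normalized*: $H$ has a neutral element $e$, and $h\otimes0=e$ and $h\otimes1=h$ for all $h\in H$.
- The matrix $C$ is *nonnegative*: $e\preccurlyeq c_{ij}\otimes\lambda$ for all $i,j$ and all $\lambda\ge0$.

Both hold in the setting of Section 2. They also hold for every matrix in the bottleneck problem, where $H=\mathbb R\cup\{-\infty\}$, $\oplus=\max$, $h\otimes0=-\infty$, and $h\otimes\lambda=h$ for $\lambda>0$.

**Theorem 5** (cf. [6, Theorem 5])**.** *Let the outer composition be normalized. A nonnegative matrix $C$ over $H$ is immune if and only if $c_{qr}\preccurlyeq c_{qt}\oplus c_{sr}$ whenever $q\ne s$ and $r\ne t$.*

**Proof.** By normalization, the two plans in Lemma 2 cost $c_{qr}$ and $c_{qt}\oplus c_{sr}$. This gives necessity.

Conversely, assume the stated inequalities. Since $e\preccurlyeq c_{ij}$ for all $i,j$, they also hold when $q=s$ or $r=t$. Hence $c_{ij}\preccurlyeq u_i\oplus v_j$, where the minima are taken with respect to $\preccurlyeq$. Construct $f,g,y,z,x$ as in Lemma 3; the construction does not involve $C$.

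Now read (4) and (5) with $\oplus,\otimes,\preccurlyeq$ acting on costs. The two inequalities in (4) follow from compatibility with the order and the first distributive law. The equality in (4) follows from the second distributive law, since $\bigoplus_j(u_i\otimes z_{ij})=u_i\otimes\sum_jz_{ij}$ depends only on the row sum, and likewise for columns. The second law also gives $c(w+w')=c(w)\oplus c(w')$ for nonnegative real matrices $w,w'$. As $e\preccurlyeq c(w')$, this implies $c(w)\preccurlyeq c(w+w')$. Thus $c$ is additive and monotone, which together with (4) yields (5). □

The sign assumption cannot simply be omitted. Over $(\mathbb R,+,\le)$, the matrix $\begin{pmatrix}-1&1\\1&2\end{pmatrix}$ satisfies (2), yet passing from $a=b=(1,0)$ to $a'=b'=(2,0)$ lowers the optimal value from $-1$ to $-2$.
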